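# A Direct Proof of Stability for Networks with Delayed Self Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed self reinforcement (DSR) can keep a network cohesive only if the added delay leaves it stable. For a fixed directed graph and a common delay, Devasia showed that an inequality on each eigenvalue of the pinned Laplacian guarantees exponential stability. That proof uses the Jordan form, locates the roots of a transcendental equation, and then relies on the theorem that these roots govern the growth of all solutions. This article: (i) proves the same result from the Cayley–Hamilton identity and the sign of a derivative at a maximum; (ii) obtains explicit decay constants from this argument, without the separate lower bound on the DSR gain; and (iii) gives a short small-gain proof of Devasia's condition for higher-order agents with a stable filter. No result from the stability theory of delay equations is assumed.

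## 1 Introduction

This article aims to establish the stability of networks with delayed self reinforcement (DSR) by elementary means. In the DSR approach of Devasia [1], each agent reuses delayed copies of the signals that it already receives, so that the agents move nearly together during a transition. The method has since been extended to networks with additional delays [2]. Since the closed loop is a delay-differential equation (DDE), its stability needs proof. The main theorem of [1], Theorem 1 there, gives a sufficient condition on the possibly complex eigenvalues of the pinned Laplacian.

One way to study a DDE is through its characteristic roots. The proof in [1] factors the characteristic equation with the Jordan form, excludes roots from the closed right half plane, and shows that roots cannot accumulate at the imaginary axis. Known results can shorten these steps. The factorization holds for all simultaneously triangularizable coefficients [3], and for each factor the condition in [1] is the classical criterion $\operatorname{Re}a+|b|<0$ for $\dot z=az+bz(t-\tau)$, e.g., [4]. Exact scalar criteria are also available [5,6]. However, even the shortened proof must pass from infinitely many roots to the decay of every solution. That step is a substantial theorem, usually proved by Laplace inversion or by the spectral theory of compact operators [7].

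Another way is to estimate the solutions directly, following Razumikhin [8] and Halanay [9]. With a single norm, this leads to the matrix-measure test in [10], which already fails on the first example of [1] (see Section 5). Componentwise dominance tests [10–12] are more flexible, but they concern matrix entries rather than eigenvalues. To reach the theorem along this route, one would first triangularize the Laplacian, which need not be diagonalizable, and then prove or cite a comparison theorem for the resulting system.

The contribution here is a proof that needs no characteristic equation, canonical form, or comparison theorem. The factors of the Laplacian's characteristic polynomial are applied to the solution one after another. A single inequality then shows that the resulting signals, exponentially weighted, attain their joint maximum on the initial interval. Both ingredients are classical: the matrix products are those of Putzer [13], and the examination of a maximum is the idea of [8,9], used with weighted maximum norms in [12]. What is offered is their combination, which proves the full theorem with explicit constants. The same products reduce the higher-order theorem of [1] to a scalar estimate, which is also proved here.

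## 2 Stability problem

This section recalls the model and the stability condition of [1].

### 2.1 Network dynamics with DSR

Consider $n$ agents with state $Z=[z_1,\dots,z_n]^T$ and a source $z_s$. Agent $i$ gives a weight $w_{ik}\ge0$ to agent $k\neq i$ and a weight $w_{is}\ge0$ to the source. The pinned Laplacian $K$ and the input vector $B$ have entries

$$K_{ik}=-w_{ik}\quad(k\ne i),\qquad K_{ii}=w_{is}+\sum_{k\ne i}w_{ik},\qquad B_i=w_{is},$$

so that $K\mathbf 1_n=B$. With parameters $\alpha,\beta,\tau>0$, the DSR dynamics is

$$\dot Z(t)=-\alpha\beta KZ(t)+\alpha\beta Bz_s(t)+\frac1\tau(I-\beta K)\,[Z(t)-Z(t-\tau)].\tag{1}$$

### 2.2 Quantifying stability

Let $\lambda_{K,1},\dots,\lambda_{K,n}$ be the eigenvalues of $K$, listed with multiplicity, and put

$$M=\beta K,\qquad \mu_i=\beta\lambda_{K,i},\qquad c=1+\alpha\tau .$$

With zero source, Eq. (1) becomes

$$\tau\dot Z(t)=(I-cM)Z(t)+(M-I)Z(t-\tau),\qquad t>0.\tag{2}$$

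For a constant source $z_d$, the error $Z-z_d\mathbf 1_n$ also satisfies Eq. (2). Integration over successive intervals of length $\tau$ extends any continuous history on $[-\tau,0]$ to a unique solution, which is continuously differentiable for $t>0$.

The DDE is *exponentially stable* if there are $C,\gamma>0$ such that every solution of Eq. (2) satisfies

$$\|Z(t)\|\le Ce^{-\gamma t}\max_{-\tau\le u\le0}\|Z(u)\|,\qquad t\ge0.\tag{3}$$

Here $\|\cdot\|$ denotes the Euclidean norm on $\mathbb C^n$ and the induced matrix norm.

### 2.3 Problem: derive decay from the eigenvalue condition

Theorem 1 of [1] states that Eq. (3) holds if

$$|\beta\lambda_{K,i}-1|-(\beta\operatorname{Re}\lambda_{K,i}-1)<\alpha\tau\beta\operatorname{Re}\lambda_{K,i},\qquad 1\le i\le n,\tag{4}$$

provided that every agent is reachable from the source and that

$$\beta\operatorname{Re}\lambda_{K,i}>1,\qquad 1\le i\le n.\tag{5}$$

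The problem is to prove this directly. Only Eq. (4) will be used.

## 3 Proposed approach

For a scale $\sigma>0$, define the matrices and signals

$$Q_1=I,\qquad Q_{i+1}=\sigma^{-1}(M-\mu_iI)\,Q_i\quad(1\le i\le n),\qquad W_i(t)=Q_iZ(t).\tag{6}$$

Then

$$W_1=Z,\qquad MW_i=\mu_iW_i+\sigma W_{i+1},\qquad W_{n+1}=0,\tag{7}$$

where the last equality is the Cayley–Hamilton identity $\prod_{i=1}^n(M-\mu_iI)=0$.

Since $Q_i$ commutes with $M$, each $W_i$ solves Eq. (2) whenever $Z$ does. Substituting Eq. (7) gives

$$\tau\dot W_i(t)=(1-c\mu_i)W_i(t)+(\mu_i-1)W_i(t-\tau)+\sigma\,[W_{i+1}(t-\tau)-cW_{i+1}(t)].\tag{8}$$

All coefficients in Eq. (8) are scalars, and the coupling $\sigma$ can be chosen as small as desired.

## 4 Stability analysis

The main theorem is proved first. Its corollaries and the higher-order case follow.

### 4.1 Condition for first-order agents

**Theorem 1 (Exponential stability).** *Let $\alpha,\beta,\tau>0$, and let $K$ be any $n\times n$ matrix whose eigenvalues satisfy Eq. (4). Then the DDE in Eq. (2) is exponentially stable. Specifically, there are $\gamma,\sigma>0$ such that*

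$$\delta_i:=\gamma\tau+1-c\operatorname{Re}\mu_i+e^{\gamma\tau}|\mu_i-1|+\sigma(e^{\gamma\tau}+c)<0,\qquad 1\le i\le n,\tag{9}$$

*and for any such pair, Eq. (3) holds with $C=\max_{1\le i\le n}\|Q_i\|$.*

**Proof.** At $\gamma=\sigma=0$, Eq. (9) is Eq. (4). It therefore holds for all small $\gamma,\sigma>0$.

Fix $T>0$ and a solution $Z$ with nonzero history. Choose $(i,t)$ to maximize $e^{\gamma t}\|W_i(t)\|$ over $1\le i\le n$ and $-\tau\le t\le T$, and put $R=\|W_i(t)\|>0$.

Suppose that $t>0$. By maximality, and since $W_{n+1}=0$,

$$\|W_{i+1}(t)\|\le R,\qquad \|W_i(t-\tau)\|\le e^{\gamma\tau}R,\qquad \|W_{i+1}(t-\tau)\|\le e^{\gamma\tau}R.\tag{10}$$

The function $u\mapsto e^{2\gamma u}\|W_i(u)\|^2$ is no larger to the left of $t$ than at $t$, so its derivative at $t$ is nonnegative. With $*$ denoting the conjugate transpose, Eqs. (8) and (10) give

$$0\le\gamma\tau R^2+\operatorname{Re}\big[W_i(t)^*\,\tau\dot W_i(t)\big]\le\delta_iR^2<0,$$

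a contradiction. Hence $t\le0$, and

$$e^{\gamma T}\|Z(T)\|\le e^{\gamma t}\|Q_iZ(t)\|\le C\max_{-\tau\le u\le0}\|Z(u)\|.\qquad\square$$

This completes the proof of the main theorem of [1]. Complex, repeated and defective eigenvalues need no separate treatment.

**Remark 1 (Varying delay).** Suppose that $Z(t-\tau)$ in Eq. (2) is replaced by $Z(t-d(t))$, where $d$ is continuous and $0\le d(t)\le\overline d$, while the coefficients are unchanged. The same proof applies with the initial interval $[-\overline d,0]$ and with $e^{\gamma\overline d}$ in place of $e^{\gamma\tau}$. Thus Eq. (4) still guarantees exponential stability.

### 4.2 Eigenvalue ranges and real eigenvalues

The two corollaries in [1] also have short proofs.

**Assumption 1 (Eigenvalue range).** The eigenvalues $\lambda_{K,i}=m_ie^{j\phi_i}$ satisfy $0<\underline m\le m_i\le\overline m$ and $|\phi_i|\le\overline\phi<\pi/2$.

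Under this assumption, write

$$\overline\rho=|\beta\overline m e^{j\overline\phi}-1|,\qquad \overline\psi=\arg(\beta\underline m e^{j\overline\phi}-1).$$

**Corollary 1 (One corner suffices).** *Under Assumption 1, Eq. (4) holds if*

$$|\beta\underline m e^{j\overline\phi}-1|+1<c\,\beta\underline m\cos\overline\phi .\tag{11}$$

*In particular, it holds under the conditions of [1, Corollary 1], which are $\beta\underline m\cos\overline\phi>1$ and $\overline\rho+1<c(\overline\rho\cos\overline\psi+1)$.*

**Proof.** With $u_i=1/(\beta m_i)$, Eq. (4) is equivalent to

$$|e^{j\phi_i}-u_i|+u_i<c\cos\phi_i .$$

The left side is nondecreasing in $u_i$ by the triangle inequality. Increasing $|\phi_i|$ raises the left side and lowers the right side. The worst case is therefore $(\underline m,\overline\phi)$, which is Eq. (11).

For the second claim, put $\rho=|\beta\underline m e^{j\overline\phi}-1|$. Then $\rho\le\overline\rho$, because $|xe^{j\overline\phi}-1|$ increases for $x\ge1$. The inequality $y+1<c(y\cos\overline\psi+1)$ is affine in $y$ and holds at $y=0$ and $y=\overline\rho$. Hence it holds at $y=\rho$, where it is Eq. (11). $\square$

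**Corollary 2 (Decay rate with real eigenvalues).** *If all eigenvalues of $K$ are real and $\beta\lambda_{K,i}\ge1$, then for all $\alpha,\tau>0$, Eq. (3) holds with $\gamma=\tau^{-1}\ln(1+\alpha\tau)$.*

**Proof.** Here $e^{\gamma\tau}=c$ and $|\mu_i-1|=\mu_i-1$. Thus $\delta_i=\ln c+1-c+2c\sigma$, which is negative for small $\sigma$ since $c>1$. $\square$

### 4.3 DSR with higher-order agents

For agents of common relative degree $r\ge1$, put $D=d/dt$ and $q(s)=(s+\alpha)^r-s^r$. With zero source, the closed loop in [1] is

$$Z^{(r)}=-Mq(D)Z+(I-M)\hat Z,\tag{12}$$

where $\hat Z$ is obtained by passing each component of $Z$ through

$$\mathcal F(s)=\left[f(s)\,\frac{1-e^{-\tau s}}{\tau}\right]^r$$

and $f$ is a low-pass filter.

Let $X_0$ be the supremum norm of the initial data, including the filter states and the stored histories. A signal $x$ is said to *decay* if $\|x(t)\|\le Ce^{-\gamma t}X_0$ for $t\ge0$, with $C,\gamma>0$ independent of the data. Eq. (12) is exponentially stable if $Z,\dots,Z^{(r-1)}$ decay. The stability of the filter, which is implicit in [1], is stated next.

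**Assumption 2 (Stable filter).** For $t\ge0$,

$$\hat Z=\nu*Z+\xi,\qquad (\nu*Z)(t)=\int_{[0,t]}Z(t-u)\,\nu(du),$$

where the free response $\xi$ decays, and the impulse response $\nu$ of $\mathcal F$ is a measure on $[0,\infty)$ with $\int e^{\kappa u}|\nu|(du)<\infty$ for some $\kappa>0$.

This holds for every proper rational $f$ with a stable realization, including $f=1$ and the filter $f(s)=\Omega/(s+\Omega)$, $\Omega>0$, used in [1]. It implies that $\nu*x$ decays whenever $x$ does.

### 4.4 Condition for higher-order agents

The higher-order condition bounds a frequency response, so Plancherel's identity takes the place of the maximum argument. The following lemma is the small-gain argument with exponential weighting of Sandberg and Zames, e.g., see [14].

**Lemma 1 (Scalar estimate).** *Under Assumption 2, let $p$ be a monic complex polynomial of degree $r$, and let $b\in\mathbb C$ satisfy*

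$$|b|\sup_{\operatorname{Re}s\ge0}|\mathcal F(s)|<\inf_{\operatorname{Re}s\ge0}|p(s)|.\tag{13}$$

*Suppose that $p(D)w+b\,\nu*w=g$, where $g$ decays and $w(0),\dots,w^{(r-1)}(0)$ are bounded by a fixed multiple of $X_0$. Then $w,\dots,w^{(r-1)}$ decay.*

**Proof.** By Eq. (13), all zeros of $p$ have negative real part. Let $h$ be the impulse response of $1/p$. Variation of constants gives

$$w=v+H*w,\qquad H=-b\,\nu*h,$$

where $v$ solves the stable ordinary differential equation $p(D)v=g$ with the initial values of $w$. Thus $v$ decays, and $|H|$ is bounded by a decreasing exponential. By Eq. (13), the Fourier transform $-b\mathcal F(j\omega)/p(j\omega)$ of $H$ has supremum norm below one.

Let a subscript $\gamma$ denote multiplication by $e^{\gamma t}$, so that $w_\gamma=v_\gamma+H_\gamma*w_\gamma$. As $\gamma\to0$, $H_\gamma\to H$ in $L^1$, so the Fourier transforms converge uniformly. Fix $\gamma>0$ so small that $v_\gamma$ decays, $H_\gamma\in L^1\cap L^2$, and the Fourier transform of $H_\gamma$ is bounded by some $\theta<1$.

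On $[0,T]$, the convolution uses only the values of $w_\gamma$ on $[0,T]$. Plancherel's identity therefore gives

$$\|w_\gamma\|_{L^2(0,T)}\le\|v_\gamma\|_{L^2}+\theta\|w_\gamma\|_{L^2(0,T)}.$$

By the Cauchy–Schwarz inequality, for every $T>0$,

$$|w_\gamma(T)|\le|v_\gamma(T)|+\frac{\|H_\gamma\|_{L^2}\,\|v_\gamma\|_{L^2}}{1-\theta}\le CX_0 .$$

Hence $w$ decays. The stable ordinary differential equation $p(D)w=g-b\,\nu*w$ now has a decaying input, so its whole state decays. $\square$

**Theorem 2 (Exponential stability with higher-order agents).** *Under Assumption 2, let $N=\sup_{\operatorname{Re}s\ge0}|f(s)(1-e^{-\tau s})|$. Eq. (12) is exponentially stable if, for every $i$,*

$$\begin{aligned}
&|\mu_i-1|\,N<\alpha\tau\operatorname{Re}\mu_i &&\text{when } r=1,\\
&|\mu_i-1|\,N^r<(\alpha\tau)^r|\mu_i|\ \text{ and }\ \operatorname{Re}\mu_i\ge\tfrac12 &&\text{when } r\ge2.
\end{aligned}\tag{14}$$

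*In particular, it is exponentially stable under the conditions of [1, Theorem 2], namely Eq. (5), Assumption 1, and*

$$N<\epsilon_\lambda^{1/r}\alpha\tau,\qquad
\epsilon_\lambda=\begin{cases}\beta\underline m\cos\overline\phi\,/\,\overline\rho,& r=1,\\ \beta\overline m\,/\,\overline\rho,& r\ge2.\end{cases}\tag{15}$$

**Proof.** Consider the monic polynomials

$$p_i(s)=s^r+\mu_iq(s)=\mu_i(s+\alpha)^r-(\mu_i-1)s^r$$

on $\operatorname{Re}s\ge0$. If $r=1$, then $|p_i(s)|=|s+\alpha\mu_i|\ge\alpha\operatorname{Re}\mu_i$. If $r\ge2$, then $|\mu_i-1|\le|\mu_i|$ and

$$|s+\alpha|^r\ge(|s|^2+\alpha^2)^{r/2}\ge|s|^r+\alpha^r,$$

so $|p_i(s)|\ge|\mu_i|\alpha^r$. Since $\sup|\mathcal F|=(N/\tau)^r$, in both cases Eq. (14) implies Eq. (13) with $p=p_i$ and $b=\mu_i-1$.

Take $\sigma=1$ in Eq. (6). Multiplying Eq. (12) by $Q_i$ and using Eq. (7) gives

$$p_i(D)W_i+(\mu_i-1)\,\nu*W_i=Q_i(I-M)\xi-q(D)W_{i+1}-\nu*W_{i+1}.$$

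If $W_{i+1}$ and its first $r-1$ derivatives decay, then so does the right side. Lemma 1, applied to each component, gives the same property for $W_i$. Descending from $W_{n+1}=0$ to $W_1=Z$ proves stability.

It remains to derive Eq. (14) from the conditions of [1]. By Eq. (5), $|\mu_i|\ge\operatorname{Re}\mu_i>1$.

For $r=1$, the distance $|xe^{j\phi}-1|$ increases with $x\ge1$ and with $|\phi|$. Thus $|\mu_i-1|\le\overline\rho$, while $\operatorname{Re}\mu_i\ge\beta\underline m\cos\overline\phi$. It follows that $|\mu_i-1|/\operatorname{Re}\mu_i\le1/\epsilon_\lambda$.

For $r\ge2$, since $1/(\beta\overline m)\le1/(\beta m_i)<\cos\phi_i$,

$$\frac{|\mu_i-1|}{|\mu_i|}=\Big|e^{j\phi_i}-\frac1{\beta m_i}\Big|\le\Big|e^{j\phi_i}-\frac1{\beta\overline m}\Big|\le\Big|e^{j\overline\phi}-\frac1{\beta\overline m}\Big|=\frac1{\epsilon_\lambda}.$$

In either case, Eq. (15) gives Eq. (14). $\square$

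**Remark 2 (Internal dynamics).** The linear internal dynamics of a minimum-phase agent in [1] is a stable system driven by $z_i,\dots,z_i^{(r-1)}$. Its state therefore decays as well, and it may differ from agent to agent.

## 5 Example and discussion

### 5.1 First-order example

The six-agent example in [1] has eigenvalues $1,1,1,1,3,4$ and parameters $\alpha=0.53$, $\beta=2$, $\tau=0.075$. Corollary 2 guarantees the decay rate

$$\gamma=\frac{\ln(1.03975)}{0.075}\approx0.52$$

without computing any characteristic root. This is close to the design rate $\alpha=0.53$.

The example also shows why each eigenvalue is given its own signal $W_i$. The single-norm test in [10] requires the matrix measure of $I-cM$ plus the norm of $M-I$ to be negative. In every norm, the eigenvalues force these two terms to be at least $1-2c$ and $7$, so their sum exceeds $5.9$. That test compares the weakest damping with the strongest delayed feedback, whereas Eq. (8) pairs the two terms belonging to the same eigenvalue.

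### 5.2 Comparison with the earlier proof

| Task | Proof in [1] | Proof of Theorem 1 here |
|---|---|---|
| Bring in the eigenvalues | Jordan form and a characteristic determinant | Eq. (7) |
| Use Eq. (4) | Image of a half plane under the delay term | One inequality at a maximum |
| Obtain a positive margin | Non-accumulation of zeros of an analytic function | Continuity of Eq. (9) |
| Bound all solutions | Cited theorem relating roots to growth | The maximum lies in the initial interval |

### 5.3 Limitations and future work

The conditions are proved to be sufficient, and no necessity is claimed. The constant $C$ can grow like $\sigma^{1-n}$, so it may greatly overestimate the transient in a large network. The proof also needs the matrices $Q_i$ to commute with the dynamics. Switching graphs and agent-dependent delays would require further ideas.

## 6 Conclusions

Devasia's eigenvalue condition for DSR on a fixed graph was shown to imply exponential stability by combining the Cayley–Hamilton identity with one maximum argument. The proof supplies explicit constants and also covers a continuous, bounded, time-varying delay shared by the agents. With a stable filter, the same reduction and a scalar small-gain estimate yield the theorem for higher-order agents.
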